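# An Additive Law for 1-Bit Compressive Sensing in Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) over the air with 1-bit compressive sensing (CS), $U$ workers apply the same sign measurements to their $\kappa$-sparse gradients, and the server receives only the noisy sum of the signs. We determine how many channel uses are needed to recover the average gradient to accuracy $\varepsilon$. In the compressive regime and at any fixed signal-to-noise ratio, the answer is
$$\frac{\kappa}{\varepsilon}+\kappa\min\Big\{U,\frac1{\varepsilon^2}\Big\}$$
up to logarithmic factors. Thus as many as $1/\varepsilon$ arbitrarily heterogeneous workers can be aggregated at the cost of one. With more workers, 1-bit CS is as efficient as any binary encoder. The bound is attained by a multilevel measurement design with a nearly linear-time decoder. The design matters: for $U\le\varepsilon^{-2}$, Gaussian matrices require about $\kappa\sqrt U/\varepsilon$ channel uses under every decoder. We also show that recovering the individual gradients costs about $\kappa U/\varepsilon$ under every design. Finally, we give an FL convergence bound whose aggregation term vanishes as the number of channel uses grows.

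**Index Terms.** Federated learning, analog aggregation, 1-bit compressive sensing, sketching, minimax lower bounds.

## I. Introduction

Federated learning trains a shared model by repeatedly averaging the gradients of local workers at a parameter server (PS) [1]. The gradients are long and the workers are many, so the uplink is often the bottleneck. Sparsification and quantization shorten each message. Analog aggregation lets all workers transmit at once and leaves the addition to the wireless channel [2]. It has been combined with unquantized linear sketches [3] and with coordinatewise signs [4].

Fan, Wang, Huo and Tian [5] proposed to obtain all these savings together through 1-bit CS [6]. Each worker keeps its $\kappa$ largest gradient entries, multiplies by a common Gaussian matrix with $S$ rows, and transmits the signs. The PS then applies a 1-bit CS decoder to the superposed signal. For one worker the theory is well developed. The optimal error is $\kappa/S$ up to logarithms [7], and it is attained efficiently [8].

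For several workers, three questions remain. First, a sum of sign vectors is not the sign vector of a sum, so the single-worker guarantees do not apply. Indeed, the error bound in [5, Lemma 1] contains a constant that does not decrease with $S$. Second, it is unclear what superposition must cost. Serving the workers in turn takes about $\kappa U/\varepsilon$ channel uses, and the purpose of computing over the air is to do better. Third, Gaussian matrices are nearly optimal for one worker, but they need not be so for many.

We answer these questions by finding the optimal number of channel uses over all measurement designs and all decoders. The contributions are as follows.

- We construct a multilevel design that uses $\widetilde O(\kappa/\varepsilon+\kappa\min\{U,\varepsilon^{-2}\})$ channel uses and is decoded in nearly linear time (**Theorem 1**). No similarity or separation between gradients is assumed. An FL convergence bound follows (**Theorem 2**).
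- We prove a matching lower bound. Its second term holds for arbitrary binary encoders. The same argument shows that Gaussian matrices can lose a polynomial factor (**Theorem 3**).
- We prove that superposition gives no polynomial gain if the PS needs the individual gradients (**Theorem 4**).

For $U\le\varepsilon^{-2}$, and with logarithms omitted, the results compare as follows.

| Task and design | Channel uses |
|---|---|
| Individual gradients, best design | $\kappa U/\varepsilon$ |
| Average, Gaussian matrix, any decoder | at least $\kappa\sqrt U/\varepsilon$ |
| Average, best design | $\kappa(U+1/\varepsilon)$ |

The closest earlier theory is that of Genzel and Jung [9]. They recover one common source from superposed nonlinear measurements. Following [10], they treat the nonlinearity as noise and obtain an error of order $S^{-1/2}$. Vardhan and Mazumdar [11] study one-bit mean estimation over separate links, with an error term that depends on the dissimilarity of the workers. Here the sources are arbitrary, only the sum is observed, and the error decays as $1/S$.

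Our construction borrows several ideas. Thresholds that retain magnitudes in 1-bit CS appear in [12], and histograms are computed over the air in [13]. Hashing followed by medians comes from data stream sketches [14], and hashing was used for a single 1-bit CS signal in [15]. Balancing two discretizations across levels is the principle of sparse grids [16] and multilevel Monte Carlo [17]. The new difficulty is that hash collisions occur *before* the sign is taken, so their effect is nonlinear. Our main observation is that the less significant digits of a gradient entry tolerate proportionally more collisions.

Section II gives the model and the design. Section III analyzes the error and the convergence of FL. Section IV presents the lower bounds, and Section V concludes. All proofs are in the appendices.

Throughout, $C,c>0$ are absolute constants, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, and $\mathrm{sign}(0)=1$. A tilde hides factors polylogarithmic in $D$, $U$ and $1/\varepsilon$. We take $0<\varepsilon\le1/16$.

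## II. System Model

### A. FL Model

Worker $i\in\{1,\dots,U\}$ holds $K_i$ samples and a local loss $F_i$ on $\mathbb R^D$. The goal is to minimize $F=\sum_i(K_i/K)F_i$, where $K=\sum_iK_i$. In each iteration, worker $i$ computes $\mathbf g_i=\nabla F_i(\mathbf w)$ and keeps the $\kappa$ entries of largest magnitude, which gives $\tilde{\mathbf g}_i$.

Let $G$ bound the local gradient norms, and put $\mathbf x_i=K_i\tilde{\mathbf g}_i/(G\max_kK_k)$. Each $\mathbf x_i$ belongs to
$$\mathcal X=\{\mathbf x\in\mathbb R^D:\ \|\mathbf x\|_0\le\kappa,\ \|\mathbf x\|\le1\}.$$
The weighted average of the sparsified gradients equals $G'\bar{\mathbf x}$, where
$$\bar{\mathbf x}=\frac1U\sum_{i=1}^U\mathbf x_i,\qquad G'=\frac{U\max_kK_k}{K}\,G.$$
The task of the PS is to estimate $\bar{\mathbf x}$.

### B. Analog Aggregation Transmission Model

As in [5], the workers invert their known channel coefficients. After normalization by the common received amplitude, channel use $s\in\{1,\dots,S\}$ delivers
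$$y_s=\sum_{i=1}^U\beta_{i,s}\,\mathrm{sign}\big(\langle\boldsymbol\phi_s,\mathbf x_i\rangle-\tau_s\big)+z_s. \tag{1}$$
Here $\boldsymbol\phi_s$ is a row of the common measurement matrix $\boldsymbol\Phi$, $\tau_s$ is a common threshold, and $\beta_{i,s}\in\{0,1\}$ is a scheduling indicator. The noise variables $z_s$ are independent $\mathcal N(0,\sigma^2)$. The transmit power does not depend on the gradients.

The thresholds are zero in [5]. In that case rescaling $\mathbf x_i$ leaves its signs unchanged, so $\bar{\mathbf x}$ is not identifiable. Allowing thresholds amounts to appending a constant entry to each gradient.

A *design* is a possibly random choice of all $\boldsymbol\phi_s,\tau_s,\beta_{i,s}$. It is independent of the gradients and known to all parties, for example through a shared seed. A design and a decoder $\hat{\mathbf x}$ are *$\varepsilon$-accurate* if
$$\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\le\varepsilon^2\quad\text{for all }\mathbf x_1,\dots,\mathbf x_U\in\mathcal X. \tag{2}$$

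### C. The Multilevel Design

The design has levels $j=0,\dots,J$ and the parameters
$$n=\min\{U,\lceil16/\varepsilon^2\rceil\},\qquad J=\lceil\log_2(8/\varepsilon)\rceil,\qquad P=\lceil\log_2(8\sqrt\kappa/\varepsilon)\rceil,$$
$$W=80\kappa\Big(n+\frac{4(J+1)}{\varepsilon}\Big),\qquad B_j=\lceil W/2^j\rceil. \tag{3}$$
Let $N_0=D(P+1)2^{J+2}$, and let $M$ be the least odd integer with $M\ge6\log(64N_0/\varepsilon^2)$.

The *cells* of level $j$ are the intervals
$$\pm\big[2^{q/2^j},\,2^{(q+1)/2^j}\big),\qquad q\in\mathbb Z,\quad -P2^j\le q<2^j.$$
They form a partition $\mathcal Q_j$ of $\{t:2^{-P}\le|t|<2\}$. Each cell of level $j\ge1$ lies in a unique *parent* cell of level $j-1$.

Write $v(Q)$ for the endpoint of $Q$ nearest to zero. Define the *digit* of $Q$ by $d(Q)=v(Q)$ at level $0$, and by $d(Q)=v(Q)-v(\text{parent of }Q)$ at higher levels. Since $1-2^{-t}\le t$ for $t\ge0$,
$$|d(Q)|\le2^{-j}|v(Q)|,\qquad Q\in\mathcal Q_j. \tag{4}$$

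*1) Scheduling.* A uniformly random set $\mathcal A$ of $n$ workers is active. Steps 2–4 are carried out in $M$ independent trials at each level $j$.

*2) Dimension Reduction.* Each coordinate $l$ receives a uniform bucket $\pi(l)\in\{1,\dots,B_j\}$ and a gain $\gamma_l=2^{a_l/2^j}$, where $a_l$ is uniform on $\{0,\dots,2^j-1\}$. All these choices are independent. Bucket $b$ defines the linear form
$$u_b(\mathbf x)=\sum_{l:\,\pi(l)=b}\gamma_lx_l.$$

*3) Quantization.* For every bucket, each active worker forms the bits
$$\mathrm{sign}\big(\pm u_b(\mathbf x_i)-2^{q/2^j}\big),\qquad -P2^j\le q<2^{j+1}.$$

*4) Analog Aggregation Transmission.* Each bit is sent $\nu=\max\{1,\lceil40\sigma^2\rceil\}$ times, and the PS averages the copies. Half the difference between the averages at two consecutive thresholds counts the workers whose value lies between them, up to noise of variance $\sigma^2/(2\nu)$. The PS rounds this count to the nearest integer.

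*5) Reconstruction.* The PS estimates the counts
$$N_{l,Q}=\#\{i\in\mathcal A:\ x_{i,l}\in Q\}.$$
The endpoints of $\gamma_lQ$ are, up to sign, consecutive thresholds. Hence each trial supplies a rounded count of the workers with $u_{\pi(l)}(\mathbf x_i)\in\gamma_lQ$. Let $\widetilde N_{l,Q}$ be the median of these $M$ counts.

At level $0$, set $\widehat N_{l,Q}=\widetilde N_{l,Q}$. At higher levels, do the same when the estimate for $l$ and the parent of $Q$ is positive, and set $\widehat N_{l,Q}=0$ otherwise. If some level has more than $2\kappa n$ positive estimates, abort and output zero. Otherwise, output the projection $\hat{\mathbf x}$ onto the unit ball of the vector with entries
$$\frac1n\sum_{j=0}^J\sum_{Q\in\mathcal Q_j}d(Q)\widehat N_{l,Q},\qquad l=1,\dots,D. \tag{5}$$

## III. The Error and Convergence Analysis

### A. Aggregation Error

Let $\mathbf e^{(j)}\in\mathbb R^D$ be the error made at level $j$, with entries
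$$e^{(j)}_l=\sum_{Q\in\mathcal Q_j}d(Q)\big(\widehat N_{l,Q}-N_{l,Q}\big).$$

**Lemma 1.** *Fix $\mathbf x_1,\dots,\mathbf x_U\in\mathcal X$ and the set $\mathcal A$. With probability at least $1-\varepsilon^2/64$, the decoder does not abort and*
$$\|\mathbf e^{(j)}\|\le\frac{80\kappa}{2^jB_j}\sum_{i\in\mathcal A}\|\mathbf x_i\|,\qquad j=0,\dots,J.$$

*Proof.* See Appendix A. ∎

*Remark 1.* The error at level $j$ is proportional to the product of the digit size $2^{-j}$ and the collision rate $\kappa/B_j$. The cost of the level is proportional to $2^jB_j$. Making both factors of order $\varepsilon$ would cost $\kappa/\varepsilon^2$. The design makes only their product small, which costs $\kappa/\varepsilon$. The random gains scatter the $\kappa n$ nonzero entries over the same thresholds, and this is why the two costs add.

**Theorem 1.** *For all $1\le\kappa\le D$, $U\ge1$ and $\sigma\ge0$, the multilevel design is $\varepsilon$-accurate. With $\Lambda=\log(D/\varepsilon)$, it uses*
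$$S\le C(1+\sigma^2)\,\Lambda^3\,\kappa\Big(\frac{\Lambda}{\varepsilon}+\min\{U,\varepsilon^{-2}\}\Big) \tag{6}$$
*channel uses. Given the buckets and gains, each worker performs $O(S)$ arithmetic operations and the PS performs $O(S+D\Lambda^2)$.*

*Proof.* See Appendix B. ∎

### B. Basic Assumptions

The convergence result uses two assumptions.

**Assumption 1 (smoothness):** $\nabla F$ is $L$-Lipschitz, and $F\ge F^*>-\infty$.

**Assumption 2 (bounded local gradients):** $\|\nabla F_i(\mathbf w)\|\le G$ for all $i$ and $\mathbf w$.

Let $\zeta=\sup_{\mathbf w}\|\sum_i(K_i/K)(\mathbf g_i-\tilde{\mathbf g}_i)\|$. This is the sparsification error, which is present even over perfect links. It is at most $G\sqrt{1-\kappa/D}$.

### C. Convergence Analysis

**Theorem 2.** *Under Assumptions 1 and 2, use an independent copy of the multilevel design in each iteration, and update $\mathbf w_{t+1}=\mathbf w_t-G'\hat{\mathbf x}_t/L$. Then*
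$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\frac{2L\,(F(\mathbf w_0)-F^*)}{T}+(\zeta+\varepsilon G')^2.$$

*Proof.* See Appendix C. ∎

*Remark 2.* Dimension reduction, quantization, scheduling and noise together contribute only $\varepsilon G'$. For fixed $\sigma$, this is $\widetilde O(G'\kappa/S)$ once $S$ exceeds $\kappa U$ by a polylogarithmic factor.

## IV. Minimization of the Number of Channel Uses

### A. Optimal Cost of the Average

Let $S^*(\varepsilon)$ be the least $S$ for which some design and some decoder satisfy (2). No limit is placed on computation. Write $U_\varepsilon=\min\{U,\varepsilon^{-2}\}$. We consider the *compressive regime* $D\ge\kappa U_\varepsilon$. This condition holds whenever the multilevel design uses at most $D$ symbols.

**Theorem 3.** *Let $\kappa\ge2$ and $D\ge\kappa U_\varepsilon$. Every $\varepsilon$-accurate scheme obeys the following bounds, even when $\sigma=0$.*

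*(a) $S\ge c\kappa/\varepsilon$.*

*(b) $S\ge c\kappa U_\varepsilon/\log(2U+1)$. This remains true if each worker may map its vector into $\{-1,0,1\}^S$ by an arbitrary randomized rule.*

*(c) If $\boldsymbol\Phi$ has i.i.d. centered Gaussian entries, independent of the thresholds and the schedule, then*
$$S\ge\frac{c\,\kappa\sqrt{U_\varepsilon}}{\varepsilon\log^{3/2}(eU)}.$$

*Consequently, for every fixed $\sigma$,*
$$S^*(\varepsilon)=\widetilde\Theta\Big(\frac\kappa\varepsilon+\kappa\min\{U,\varepsilon^{-2}\}\Big). \tag{7}$$

*Proof.* See Appendix D. ∎

*Remark 3.* Up to logarithms, (7) describes a sharp transition. The best error is $\kappa/S$ while $U\ll S/\kappa$, and it rises to $\sqrt{\kappa/S}$ when $U\gg S/\kappa$. In the second range, scheduling a random subset of the workers is optimal.

*Remark 4.* The term $\kappa/\varepsilon$ is the price of using signs of affine functions, since a single worker with a digital code would need only $O(\kappa\log(D/\varepsilon))$ bits. Part (b) shows that this price disappears when $U\ge1/\varepsilon$. At $U=1/\varepsilon$, part (c) shows that a Gaussian matrix needs about $\kappa\varepsilon^{-3/2}$ channel uses, whereas about $\kappa\varepsilon^{-1}$ suffice.

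### B. Optimal Cost of the Individual Gradients

We next ask the PS for a list $\hat{\mathbf x}_1,\dots,\hat{\mathbf x}_U$ such that
$$\mathbb E\Big[\frac1U\sum_{i=1}^U\min_k\|\mathbf x_i-\hat{\mathbf x}_k\|^2\Big]\le\varepsilon^2\quad\text{for all }\mathbf x_1,\dots,\mathbf x_U\in\mathcal X. \tag{8}$$
The PS need not say which worker owns which vector.

**Theorem 4.** *Let $4\log(4U)\le\kappa\le D$ and $\varepsilon\le1/150$. Every design and decoder satisfying (8) have*
$$S\ge\frac{c\,\kappa U}{\varepsilon\log^{3/2}(eU)}.$$
*For fixed $\sigma$, time division attains (8) with $S=\widetilde O(\kappa U/\varepsilon)$.*

*Proof.* See Appendix E. ∎

*Remark 5.* When Theorems 3 and 4 both apply and $U\le\varepsilon^{-2}$, computing the average is cheaper than communicating the gradients by the factor $\min\{U,1/\varepsilon\}$, up to logarithms.

## V. Conclusion

We determined, up to logarithms, the number of channel uses that 1-bit CS needs to average sparse gradients over the air. The cost of accuracy and the cost of the number of workers add. A multilevel design attains this bound with nearly linear-time decoding, and Gaussian matrices do not attain it in general.

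The result concerns orders of growth, and we have not optimized constants or logarithms. The guarantee holds for each input over a random design, which is why Theorem 2 redraws the design in every iteration. We do not know whether one fixed matrix attains (7) for all inputs simultaneously. We also leave open the optimal dependence on $\sigma$ and the range $D<\kappa U_\varepsilon$.

## Appendix A: Proof of Lemma 1

Since $2^J<16/\varepsilon$, definition (3) gives
$$B_j\ge40\kappa,\qquad 80\kappa n\le W\le2^jB_j\le2W. \tag{9}$$
All workers below are active, and $\mathcal T_i$ denotes the support of $\mathbf x_i$.

**Step 1: one trial.** Fix a level $j$, a coordinate $l$ and a cell $Q\in\mathcal Q_j$. Write $u=u_{\pi(l)}$. A worker with $l\in\mathcal T_i$ *collides* if another element of $\mathcal T_i$ lies in bucket $\pi(l)$. This has probability at most $\kappa/B_j$. If the worker does not collide, then $u(\mathbf x_i)=\gamma_lx_{i,l}$.

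The noiseless count of the trial is therefore
$$N_{l,Q}-X_{l,Q}+Y_{l,Q}+Z_{l,Q}, \tag{10}$$
where

- $X_{l,Q}$ counts the colliding workers with $x_{i,l}\in Q$;
- $Y_{l,Q}$ counts the colliding workers with $u(\mathbf x_i)\in\gamma_lQ$;
- $Z_{l,Q}$ counts the workers with $l\notin\mathcal T_i$ and $u(\mathbf x_i)\in\gamma_lQ$.

**Step 2: the term $Z_{l,Q}$ usually vanishes.** Condition on $\pi$ and $\gamma_l$. Consider a worker with $l\notin\mathcal T_i$ and with $k$ support elements in bucket $\pi(l)$. If $k=0$, then $u(\mathbf x_i)=0\notin\gamma_lQ$. Otherwise, let $l'$ be one of these elements with the largest magnitude $\mu=|x_{i,l'}|$.

All gains lie in $[1,2)$, so $|u(\mathbf x_i)|<2k\mu$. The worker can reach $\gamma_lQ$ only if $\gamma_l|v(Q)|<2k\mu$. We use the inequalities $t\log2\le2^t-1\le t$ for $0\le t\le1$. By the upper one, a reachable interval $\gamma_lQ$ has length less than $2k\mu2^{-j}$.

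Now fix all gains except $\gamma_{l'}$. By the lower inequality, the $2^j$ equally likely values of $u(\mathbf x_i)$ are at least $\mu2^{-j}\log2$ apart. At most $1+2k/\log2\le4k$ of them lie in $\gamma_lQ$. So the worker is counted with probability at most $4k2^{-j}$. Since $\mathbb Ek\le\kappa/B_j$, (9) yields
$$\mathbb P(Z_{l,Q}\ne0)\le\mathbb EZ_{l,Q}\le\frac{4\kappa n}{2^jB_j}\le\frac1{20}.$$

**Step 3: medians.** By Markov's inequality, each of the events $X_{l,Q}>20\,\mathbb EX_{l,Q}$ and $Y_{l,Q}>20\,\mathbb EY_{l,Q}$ has probability at most $1/20$. By Chebyshev's inequality, rounding fails to return (10) with probability at most $2\sigma^2/\nu\le1/20$. Hence, with probability at least $4/5$, the rounded count lies in
$$\big[\,N_{l,Q}-20\,\mathbb EX_{l,Q},\ \ N_{l,Q}+20\,\mathbb EY_{l,Q}\,\big]. \tag{11}$$

This interval is deterministic and the trials are independent. By Hoeffding's inequality, the median $\widetilde N_{l,Q}$ lies outside it with probability at most $e^{-0.18M}$. There are at most $N_0$ pairs $(l,Q)$ over all levels. Thus all medians lie in their intervals with probability at least $1-\varepsilon^2/64$. Assume this from now on.

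**Step 4: skipped cells.** By (9), $\mathbb EX_{l,Q}\le N_{l,Q}\kappa/B_j\le N_{l,Q}/40$. So $\widetilde N_{l,Q}\ge N_{l,Q}/2$. If $N_{l,Q}>0$, then every ancestor of $Q$ has a positive count and a positive median, and $(l,Q)$ is not skipped. A skipped pair therefore has $\widehat N_{l,Q}=N_{l,Q}=0$. In all cases,
$$|\widehat N_{l,Q}-N_{l,Q}|\le20\,\mathbb E(X_{l,Q}+Y_{l,Q}). \tag{12}$$

The medians are integers. By (11), the number of positive medians at level $j$ is at most
$$\sum_{l,Q}\big(N_{l,Q}+20\,\mathbb EY_{l,Q}\big)\le\kappa n+20\kappa n\cdot\frac{\kappa}{B_j}\le\frac32\kappa n.$$
So the decoder does not abort.

**Step 5: summing over cells.** For fixed $l$ and $j$, a colliding worker contributes to at most one $X_{l,Q}$, and that cell has $|v(Q)|\le|x_{i,l}|$. It also contributes to at most one $Y_{l,Q}$, and that cell has
$$|v(Q)|\le\frac{|u(\mathbf x_i)|}{\gamma_l}\le|x_{i,l}|+2\sum_{l'\ne l}|x_{i,l'}|\,\mathbf 1\{\pi(l')=\pi(l)\}.$$
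Taking expectations gives
$$\sum_{Q\in\mathcal Q_j}|v(Q)|\,\mathbb E(X_{l,Q}+Y_{l,Q})\le\frac2{B_j}\sum_{i:\,l\in\mathcal T_i}\big(\kappa|x_{i,l}|+\|\mathbf x_i\|_1\big).$$
Together with (4) and (12), this shows that
$$|e_l^{(j)}|\le\frac{40}{2^jB_j}\sum_{i\in\mathcal A}\big(\kappa|x_{i,l}|+\|\mathbf x_i\|_1\mathbf 1\{l\in\mathcal T_i\}\big).$$
As a vector indexed by $l$, the $i$-th summand has norm at most $\kappa\|\mathbf x_i\|+\sqrt\kappa\|\mathbf x_i\|_1\le2\kappa\|\mathbf x_i\|$. The triangle inequality completes the proof. ∎

## Appendix B: Proof of Theorem 1

For $2^{-P}\le|t|\le1$, the digits of the cells containing $t$ telescope to $v(Q)$, where $Q\in\mathcal Q_J$ contains $t$. This value differs from $t$ by at most $2^{-J}|t|$. Entries with $|t|<2^{-P}$ lie in no cell and are replaced by zero. Each $\mathbf x_i$ is thereby changed by at most
$$2^{-J}+\sqrt\kappa\,2^{-P}\le\varepsilon/4.$$
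Hence (5), evaluated with the true counts, is within $\varepsilon/4$ of $\bar{\mathbf x}_{\mathcal A}=n^{-1}\sum_{i\in\mathcal A}\mathbf x_i$.

On the event of Lemma 1, the estimated counts add an error of at most $80\kappa(J+1)/W\le\varepsilon/4$. Projection onto the unit ball does not increase the distance to $\bar{\mathbf x}_{\mathcal A}$. So $\|\hat{\mathbf x}-\bar{\mathbf x}_{\mathcal A}\|\le\varepsilon/2$ on this event, and this distance is always at most $2$.

If $n=U$, then $\bar{\mathbf x}_{\mathcal A}=\bar{\mathbf x}$. Otherwise, sampling without replacement gives $\mathbb E\|\bar{\mathbf x}_{\mathcal A}-\bar{\mathbf x}\|^2\le1/n\le\varepsilon^2/16$. By Minkowski's inequality,
$$\big(\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\big)^{1/2}\le\frac\varepsilon2+2\cdot\frac\varepsilon8+\frac\varepsilon4=\varepsilon.$$

By (9), the number of channel uses is
$$S=\nu M\sum_{j=0}^J2(P+2)2^jB_j\le4\nu M(J+1)(P+2)W.$$
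Since $J$, $P$ and $M$ are $O(\Lambda)$, this proves (6).

A worker needs $O(\kappa)$ operations per trial to evaluate its nonzero linear forms, and one comparison per bit. The PS forms all rounded counts in $O(S)$ operations. It then computes $O(DP)$ medians at level $0$ and at most $4\kappa n$ at each later level. Each median takes $O(M)$ operations, and $JM\kappa n=O(S)$. ∎

## Appendix C: Proof of Theorem 2

Put $\hat{\mathbf g}_t=G'\hat{\mathbf x}_t$. Assumption 1 gives
$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac1{2L}\|\nabla F(\mathbf w_t)\|^2+\frac1{2L}\|\hat{\mathbf g}_t-\nabla F(\mathbf w_t)\|^2.$$
The design and noise of iteration $t$ are independent of $\mathbf w_t$. So Theorem 1 applies conditionally on $\mathbf w_t$, and Minkowski's inequality gives
$$\mathbb E\|\hat{\mathbf g}_t-\nabla F(\mathbf w_t)\|^2\le(\zeta+\varepsilon G')^2.$$
Take expectations, sum over $t$, and use $F\ge F^*$. ∎

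## Appendix D: Proof of Theorem 3

We use standard properties of entropy $H$ and mutual information $I$ [18]. Let $V_s=y_s-z_s$ denote the noiseless sum in (1).

**Lemma 2.** *Let $\eta_0$ have a density bounded by $1$. Let $\eta_1,\dots,\eta_k$ be independent standard normal variables, independent of $\eta_0$. Let $w_1,\dots,w_k$ be nonnegative integers with sum at most $U$, and let $r>0$. Then $V=\sum_pw_p\,\mathrm{sign}(\eta_0+r\eta_p)$ satisfies*
$$H(V\mid\eta_0)\le Cr\log^{3/2}(eU).$$

*Proof.* Given $\eta_0=rt$, the value of $V$ is determined by the total weight of the terms whose sign differs from $\mathrm{sign}(\eta_0)$. This weight is a nonnegative integer with mean at most $\mu=Ue^{-t^2/2}$. The geometric law maximizes entropy under a mean constraint, so the entropy is at most
$$\log(1+\mu)+\mu\log(1+1/\mu)\le\min\{1+\log(1+U),\ 2\sqrt\mu\}.$$

Put $t_0=2\sqrt{\log(eU)}$. The range $|t|\le t_0$ has probability at most $2rt_0$, and there we use the first bound. For $|t|>t_0$ we have $\mu\le e^{-t^2/4}$, so this range contributes at most $r\int2e^{-t^2/8}dt\le Cr$. ∎

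**Part (a).** Let all workers hold the same vector $\mathbf x$, uniform in the unit ball of the first $\kappa$ coordinates. By (2) and Markov's inequality, $\|\hat{\mathbf x}-\mathbf x\|\le2\varepsilon$ with probability at least $3/4$.

Fix the design, the noise and any randomness of the decoder. Outside a null set, $\hat{\mathbf x}$ depends only on the region containing $\mathbf x$ in an arrangement of at most $S$ hyperplanes in $\mathbb R^\kappa$. The number of regions is at most $\sum_{p\le\kappa}\binom Sp\le(e(S+\kappa)/\kappa)^\kappa$. Comparing volumes gives
$$\frac34\le\Big(\frac{2e\varepsilon(S+\kappa)}{\kappa}\Big)^\kappa.$$
Thus $S+\kappa\ge3\kappa/(8e\varepsilon)$. Since $\varepsilon\le1/16$, we obtain $S\ge\kappa/(14\varepsilon)$.

**A prior for parts (b) and (c).** Set
$$m=\kappa-1,\qquad k=\min\{U,\lfloor1/(64\varepsilon^2)\rfloor\},\qquad w=\lfloor U/k\rfloor,\qquad r=8\varepsilon\sqrt k.$$
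Then $k\ge U_\varepsilon/128$, $w\ge U/(2k)$ and $r\le1$.

Since $D\ge\kappa k$, we can choose one standard basis vector $\mathbf e_0$ and $k$ disjoint blocks of $m$ further coordinates. Let $\boldsymbol\omega_p$ have independent uniform signs on block $p$ and zeros elsewhere, independently for $p=1,\dots,k$. For each $p$, a separate group of $w$ workers holds
$$\frac1{\sqrt2}\Big(\mathbf e_0+\frac r{\sqrt m}\boldsymbol\omega_p\Big)\in\mathcal X.$$
The remaining workers hold zero. Let $\boldsymbol\omega$ collect the $mk$ signs, and let $\mathcal O$ consist of the design and the received signal. We claim that (2) forces
$$I(\boldsymbol\omega;\mathcal O)>mk/8. \tag{13}$$

Suppose otherwise. Guess each sign $\omega_l$ by $\mathrm{sign}(\hat x_l)$. By the inequalities of Fano and Pinsker, this guess is wrong with probability at least $\frac12-\sqrt{I(\omega_l;\mathcal O)/2}$. Independence gives $\sum_lI(\omega_l;\mathcal O)\le I(\boldsymbol\omega;\mathcal O)$. By concavity, the expected number of wrong guesses is at least $mk/4$.

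Each block entry of $\bar{\mathbf x}$ has magnitude $wr/(U\sqrt{2m})$, and a wrong guess incurs at least this error. Hence
$$\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\ge\frac{mk}4\cdot\frac{w^2r^2}{2mU^2}\ge\frac{r^2}{32k}=2\varepsilon^2.$$
This contradicts (2) and proves (13).

**Part (b).** The proof of (13) did not use the form of the encoders. For general encoders, "design" means their shared randomness. It is independent of $\boldsymbol\omega$, and each $V_s$ takes at most $2U+1$ values. By data processing, $I(\boldsymbol\omega;\mathcal O)\le S\log(2U+1)$. Now apply (13).

**Part (c).** Rescale so that the entries of $\boldsymbol\Phi$ have unit variance, and condition on the thresholds and the schedule. Then $V_s$ has the form in Lemma 2, with
$$\eta_0=\langle\boldsymbol\phi_s,\mathbf e_0\rangle-\sqrt2\,\tau_s,\qquad\eta_p=\langle\boldsymbol\phi_s,\boldsymbol\omega_p\rangle/\sqrt m,$$
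and with $w_p$ the number of scheduled workers in group $p$. Since $\eta_0$ is a function of $\boldsymbol\Phi$, we have $H(V_s\mid\boldsymbol\Phi)\le H(V_s\mid\eta_0)$. Summing over $s$ and averaging over the conditioning gives
$$I(\boldsymbol\omega;\mathcal O)\le CS\varepsilon\sqrt k\,\log^{3/2}(eU).$$
Together with (13), this proves (c).

Finally, (7) follows from (a), (b) and Theorem 1. ∎

## Appendix E: Proof of Theorem 4

For the upper bound, apply Theorem 1 with one worker in each of $U$ disjoint time slots.

For the lower bound, let $\boldsymbol\xi_0,\dots,\boldsymbol\xi_U$ be independent standard Gaussian vectors on the first $\kappa$ coordinates. Put $r=150\varepsilon\le1$ and
$$\mathbf x_i=\frac{\boldsymbol\xi_0+r\boldsymbol\xi_i}{6\sqrt\kappa}.$$
Gaussian concentration gives $\mathbb P(\|\boldsymbol\xi_i\|>3\sqrt\kappa)\le e^{-2\kappa}$. So all $\mathbf x_i$ lie in $\mathcal X$ with probability at least $1-(U+1)e^{-2\kappa}\ge0.99$.

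Let $\mathcal E$ be the event that at least half of the $\mathbf x_i$ are within $5\varepsilon$ of the decoded list. Outside $\mathcal E$, the average inside (8) exceeds $10\varepsilon^2$. Markov's inequality therefore gives $\mathbb P(\mathcal E)\ge0.99\cdot0.9\ge0.89$.

Now fix $\boldsymbol\xi_0$ and an arbitrary list. For $\mathbf x_i$ to be within $5\varepsilon$ of a given point, $\boldsymbol\xi_i$ must lie in a ball of radius $\sqrt\kappa/5$. The Gaussian density is at most $(2\pi)^{-\kappa/2}$, and the unit ball has volume at most $(2\pi e/\kappa)^{\kappa/2}$. So this has probability at most $(\sqrt e/5)^\kappa\le e^{-\kappa}$.

Suppose the list were independent of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_U$, given $\boldsymbol\xi_0$ and the design. Then $\mathcal E$ would have probability at most
$$2^U(Ue^{-\kappa})^{U/2}\le e^{-\kappa U/4}.$$
Data processing for relative entropy, applied to the indicator of $\mathcal E$, now gives
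$$I(\boldsymbol\xi_1,\dots,\boldsymbol\xi_U;\mathbf y\mid\boldsymbol\xi_0,\text{design})\ge0.89\,\frac{\kappa U}4-\log2\ge\frac{\kappa U}{12}. \tag{14}$$

To bound the same information from above, fix the design. Let $\boldsymbol\phi'_s$ be the restriction of $\boldsymbol\phi_s$ to the first $\kappa$ coordinates. If $\boldsymbol\phi_s'=\mathbf 0$, then $V_s$ is constant. Otherwise Lemma 2 applies with weights $\beta_{i,s}$ and
$$\eta_0=\frac{\langle\boldsymbol\phi'_s,\boldsymbol\xi_0\rangle-6\sqrt\kappa\,\tau_s}{\|\boldsymbol\phi'_s\|},\qquad\eta_i=\frac{\langle\boldsymbol\phi'_s,\boldsymbol\xi_i\rangle}{\|\boldsymbol\phi'_s\|}.$$
The left side of (14) is therefore at most
$$\sum_{s=1}^SH(V_s\mid\boldsymbol\xi_0,\text{design})\le CS\varepsilon\log^{3/2}(eU).$$
Comparing this with (14) proves the theorem. ∎
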